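# THE OPTIMAL DEPENDENCE ON THE DIMENSION OF DETERMINISTIC DESCENT ALGORITHMS BASED ON STEKLOV OR RADIAL MOLLIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic algorithms that have access to a 1-Lipschitz function on $\mathbb R^n$ through its values, its Clarke generalized gradient and exact gradients of its averaged functions. The mollifiers are chosen adaptively, either among the Steklov mollifiers of all widths or among all radial mollifiers. First, we prove that, for $\varepsilon$ below an absolute constant, $\Omega(\min\{\sqrt n/\varepsilon,n\})$ oracle calls are needed to reach either a smaller function value or a Goldstein $(\delta,\varepsilon)$-stationary point. This holds even if the initial value is within $\delta$ of the infimum. Then, we give a descent direction algorithm showing that, for fixed $\varepsilon$, the order $\sqrt n$ is optimal in both classes. For radial mollifiers and $n\ge\varepsilon^{-6}$, our bounds agree up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

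MSC(2020): Primary: 90C26; Secondary: 49J52, 68Q17.

Keywords: Lipschitz function, mollifier subgradient, Steklov function, descent direction, oracle complexity.

## 1. Introduction

Many algorithms for nonconvex Lipschitz functions collect subgradients near the current point until they find a descent direction or a short convex combination. According to the information they use, these algorithms fall into two classes.

The first class uses local information, as in gradient sampling [3]. With randomization, a Goldstein stationary point [9] can be found in a number of oracle calls independent of the dimension $n$ [5, 17]. Deterministic algorithms cannot achieve this [12, 15]. In fact, Kornowski [13] proved that they need exponentially many calls; see also Ding and Yuan [6].

The second class uses gradients of averaged functions, that is, of convolutions of the objective with mollifiers [8, 10]. The descent direction algorithm (DDA) of Mahdavi-Amiri and Yousefpour [14] belongs to this class. It takes its directions from gradients of averaged functions, but tests the Armijo condition on the original function. Its analysis assumes exact gradients, and its termination statements [14, Proposition 4.2 and Corollary 4.3] give no explicit number of iterations. We ask how small this number can be made by any deterministic algorithm with the same information.

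The known results do not answer this question. An averaged gradient is not local, and so the lower bounds of [6, 12, 13, 15] do not apply. If the *values* of the averaged functions were also available, then the algorithm of Jordan, Kornowski, Lin, Shamir and Zampetakis [12] for smooth functions would need only $O(\log n)$ calls at fixed accuracy. Without these values, one can apply gradient descent to an averaged function. For an initial gap of order $\delta$, the usual smoothness estimates (see [7]) then give $O(\sqrt n\,\varepsilon^{-2})$ calls for averages over a ball and $O(n\varepsilon^{-2})$ calls for Steklov averages. In one dimension, values of the objective are known to speed up derivative-based methods greatly [4], so one might hope that the values of the original function close the gap to $\log n$.

We show that they do not. For deterministic algorithms and 1-Lipschitz functions with initial gap at most $\delta$, we prove the following.

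- For small $\varepsilon$, finding either a smaller function value or a $(\delta,\varepsilon)$-stationary point takes $\Omega(\min\{\sqrt n/\varepsilon,n\})$ calls. This holds for Steklov mollifiers and, separately, for radial mollifiers. The answers are exact and the widths are unrestricted.
- A sufficient decrease or a certificate of stationarity can be obtained with $O(\sqrt n\,\varepsilon^{-4})$ calls in the Steklov case, and with $O(\varepsilon^{-1}\sqrt{n\log(2/\varepsilon)}+\varepsilon^{-4})$ calls in the radial case. The same bounds hold for finding a $(\delta,\varepsilon)$-stationary point.

As in [12, 13, 15], our adversary gives the same answer to every query and hides a descent direction. In the Steklov case, we choose this direction by counting pairs of queries and extend the data by an infimum formula, as in [13]. The new difficulty is to match nonlocal integrals exactly, at many scales and at arbitrarily close points. In the radial case, we use the classical fact that radial averaging multiplies an eigenfunction of the Laplacian by a constant; compare [1].

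Section 2 defines the oracles and the problems. In Section 3, we construct Lipschitz functions with prescribed values and vanishing averaged gradients. Section 4 derives the lower bound, and Section 5 presents the algorithm. Section 6 lists what remains open.

**1.1. Notations.** We write $\|\cdot\|$ for the Euclidean norm, $S_r(x)$ for the closed ball of radius $r$ about $x$, $co$ for the convex hull, $e_i$ for the coordinate vectors and $\partial f$ for the Clarke generalized gradient. Superscripts number points and subscripts number their coordinates. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Averaged Functions and Oracles

We first recall the averaged functions.

**Definition 2.1.** [8] *A mollifier is a bounded probability density $\psi$ on $\mathbb R^n$ with bounded support. The associated averaged function is $f_\psi=f*\psi$. The Steklov class consists of the uniform densities on $[-\nu/2,\nu/2]^n$, $\nu>0$. The radial class consists of all rotation invariant mollifiers.*

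If $f$ is Lipschitz, then $f_\psi$ is of class $C^1$ and $\nabla f_\psi=(\nabla f)*\psi$. The mollifiers in both classes are even. Therefore,
$$f(x+z)=f(x-z)\ \text{ for all } z\quad\Longrightarrow\quad\nabla f_\psi(x)=0.\tag{2.1}$$

**Definition 2.2.** [9] *Let $\partial_\delta f(x)=co\bigcup_{y\in S_\delta(x)}\partial f(y)$. The point $x$ is $(\delta,\varepsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.*

The set $\partial_\delta f(x)$ is compact and convex. It contains $\nabla f_\psi(y)$ whenever $y-\operatorname{supp}\psi\subseteq S_\delta(x)$.

**Definition 2.3.** *Fix one of the two classes. A call to its oracle consists of a point $y$ and a mollifier $\psi$ in the class, and the answer is*
$$\big(f(y),\ \partial f(y),\ \nabla f_\psi(y)\big).$$
*A deterministic algorithm chooses each call, and its output, as a function of its input and the preceding answers.*

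Given a starting point $x$, $\delta>0$ and $\varepsilon\in(0,1)$, we consider two problems for 1-Lipschitz functions $f$.

- *Descent problem.* Find $x^+\in S_\delta(x)$ with $f(x^+)\le f(x)-\varepsilon\delta/16$, or correctly declare that $x$ is $(\delta,\varepsilon)$-stationary.
- *Stationarity problem.* Given that $f(x)-\inf f\le\Delta$, find a $(\delta,\varepsilon)$-stationary point.

For a Lipschitz constant $L$, one replaces $\varepsilon$ and $\Delta$ by $\varepsilon/L$ and $\Delta/L$.

## 3. Lipschitz Functions with Vanishing Averaged Gradients

Here, we construct a function that agrees with the first coordinate at $T$ given points, although its gradients and the given averaged gradients vanish there. Its Lipschitz constant stays bounded as long as $T=O(\sqrt n)$.

**Theorem 3.1.** *There is an absolute constant $C_0\ge11$ with the following property. Let $1\le T\le n/30$ and $\delta,\rho>0$. Let $x^1=0,x^2,\dots,x^T\in S_\rho(0)$, not necessarily distinct, and let the mollifiers $\psi_1,\dots,\psi_T$ be all Steklov or all radial. Then, there is $h:\mathbb R^n\to\mathbb R$ such that:*

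(a) *$h(x^j)=x^j_1$, $\partial h(x^j)=\{0\}$ and $\nabla h_{\psi_j}(x^j)=0$ for all $j$;*

(b) *$h$ is Lipschitz with constant $C_0(1+T/\sqrt n)$;*

(c) *for some unit vector $u$ with $u_1\ge1/2$, the derivative of $h$ in the direction $u$ vanishes in the interior of every $S_{2\delta}(x^j)$;*

(d) *for some linear subspace $E$ containing all $x^j$, we have $h(x)\le x_1+11\delta$ on $E\cap S_\rho(0)$.*

We treat the two classes separately. In both cases, $h$ is built from a sum over dyadic scales $r$. The term of scale $r$ has size $O(Tr)$ and decays over a distance of order $r\sqrt n$ from a subspace containing the points.

**3.1. Steklov mollifiers.** We need a cutoff function whose averages vanish exactly at $T$ prescribed scales, with bounds that do not depend on how close these scales are.

**Lemma 3.2.** *Let $A\ge1$ and $b=256A^4$. Let $R$ be a random variable in $(0,1]$ with $\mathbb P(R\le r)\le(Ar)^{4T}$ for all $r>0$. For any $\tau_1,\dots,\tau_T\in(0,1]$, there is a $C^1$ function $B:[0,\infty)\to[-1,1]$ such that $|B'|\le2$, $B=1$ on $[2b,\infty)$, and*
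$$\mathbb E\,B(\tau_j/R)=0,\qquad j=1,\dots,T.$$

*Proof.* We may assume that the $\tau_j$ are distinct. Take the continuous function that rises linearly from 0 to 1 on $[4b/3,5b/3]$ and is constant on either side. As in [11, Section 1.3], convolve it $T$ times with the centered uniform density on an interval of length $b/(3T)$. The result $\chi\in C^T$ takes values in $[0,1]$, vanishes for $s\le b$, equals 1 for $s\ge2b$, and satisfies
$$|\chi'|\le3/b,\qquad|\chi^{(i)}|\le(6T/b)^i\quad(0\le i\le T).$$
For $0\le k,l\le T$ and $s\ge b$, the Leibniz formula gives
$$\frac1{l!}\big|(\chi(s)s^k)^{(l)}\big|\le e^{6T/b}\,2^Ts^T\le4^Ts^T.$$
Also,
$$\mathbb E\big[R^{-2T};R\le1/b\big]=b^{2T}\,\mathbb P(R\le1/b)+2T\int_0^{1/b}\frac{\mathbb P(R\le r)}{r^{2T+1}}\,dr\le2\Big(\frac{A^4}{b^2}\Big)^T=2(256b)^{-T}.$$
In particular, $M_k=\mathbb E R^{-k}\in[1,\infty)$ for $0\le k\le T$. Define
$$F_k(\tau)=\mathbb E\big[\chi(\tau/R)(\tau/R)^k\big],\qquad\tau\in[0,1].$$
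The integrand vanishes unless $R\le1/b$. By differentiation under the expectation, $F_k\in C^T[0,1]$ and
$$|F_k^{(l)}|/l!\le4^T\,\mathbb E\big[R^{-2T};R\le1/b\big]\le2(64b)^{-T}.\tag{3.1}$$

Let $p_k$ be the polynomial of degree at most $T$ interpolating $F_k$ at $0,\tau_1,\dots,\tau_T$. Then $p_k(0)=0$. Write $\|p\|_1$ for the sum of the absolute values of the coefficients of $p$. In Newton's form of $p_k$, every divided difference is bounded by (3.1), and the basis polynomial of degree $l$ has norm at most $2^l$. Hence,
$$\|p_k\|_1\le4(32b)^{-T}\le1/2.$$
By the contraction principle in $(\mathbb R^T,\|\cdot\|_1)$, the polynomial identity
$$\sum_{k=1}^Tc_k\tau^k=p_0(\tau)+\sum_{k=1}^T\frac{c_k}{M_k}\,p_k(\tau)\tag{3.2}$$
has a solution with $\sum|c_k|\le8(32b)^{-T}$.

Set $q(s)=\sum_{k=1}^Tc_ks^k/M_k$ and $B=\chi-(1-\chi)q$. On $[0,2b]$, both $|q|$ and $|q'|$ are at most $8T\cdot16^{-T}\le1$. Thus, $|B|\le1$ and $|B'|\le6/b+1\le2$. Finally,
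$$\mathbb E\,B(\tau/R)=F_0(\tau)-\sum_{k=1}^Tc_k\tau^k+\sum_{k=1}^T\frac{c_k}{M_k}F_k(\tau),$$
which vanishes at each $\tau_j$ by (3.2). □

*Proof of Theorem 3.1 for the Steklov class.* Let $\nu_j$ be the width of $\psi_j$, and put $y_j=x^j_1$, so that $y_1=0$. Split the coordinates as $x=(x',x'')\in\mathbb R^{n-d}\times\mathbb R^d$, where $d=\lceil n/2\rceil$.

*The first block.* For $v=e_1+e_a+e_{a'}$ with $2\le a<a'\le n-d$, consider the seminorm
$$N_v(z)=\|z-z_1v\|_\infty\le2\|z\|_\infty.$$
For a given $z$, the inequality $N_v(z)<|z_1|/2$ holds for at most one such $v$, because it implies $\|z/z_1-v\|_\infty<1/2$. Since $\binom{n-d-1}2>\binom T2$, we can fix $v$ such that
$$|y_i-y_j|\le2N_v\big((x^i-x^j)'\big)\quad\text{for all }i,j.$$
Define
$$Y_0(x')=\min_j\big\{y_j+2N_v\big((x-x^j)'\big)\big\},\qquad Y(x')=\min\{Y_0(x'),\,x_1+10\delta\}.$$
Both functions are 4-Lipschitz for $\|\cdot\|_\infty$ and take the value $y_j$ at $(x^j)'$. The function $Y_0$ is constant along $v$. On $S_{2\delta}(x^j)$, we have $Y_0\le x_1+5\|x-x^j\|\le x_1+10\delta$, and hence $Y=Y_0$ there.

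*The second block.* Let $P$ be the orthogonal projection of $\mathbb R^d$ onto the orthogonal complement of the vectors $(x^j)''$. Its rank satisfies $m\ge d-T\ge\max\{4T,d/2\}$. Set
$$t(x'')=\|Px''\|/\sqrt d,\qquad R=t(\xi),$$
where $\xi$ is uniform on $[-1/2,1/2]^d$. Then $0<R\le1$ almost surely, and
$$\mathbb P(R\le r)\le\operatorname{vol}\{z:\|Pz\|\le r\sqrt d,\ \|z-Pz\|\le\sqrt d\}\le r^m\int_{\mathbb R^d}e^{2\pi d-\pi\|z\|^2}dz\le(e^{4\pi}r)^m.$$
So Lemma 3.2 applies with $A=e^{4\pi}$.

*The sum over scales.* Choose $r_0>0$ such that $8Tr_0\le\delta$ and distinct values among the $y_j$ differ by more than $8r_0$. Let $r_k=2^kr_0$, and choose $K\ge1$ with $r_K\ge\rho$. Define
$$U_k=\bigcup_j\,[y_j-2r_k,\,y_j+2r_k],\qquad G_k(s)=\int_0^s\mathbf 1_{U_k},\qquad g_k=G_{k+1}-G_k.$$
The derivatives $g_k'$ are, almost everywhere, indicators of disjoint sets. Moreover, $|G_k|,|g_k|\le4Tr_k$, and $g_k$ is constant on each interval $[y_j-2r_k,y_j+2r_k]$.

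Let $B_k$ be given by Lemma 3.2 for a list of nodes that includes $r_k/\nu_j$ whenever $\nu_j>r_k$. With the convention $B_k(\infty)=1$, set
$$H(s,t)=2g_0(s)B_0(r_0/t)+\sum_{k=1}^Kg_k(s)B_k(r_k/t),\qquad h(x)=H\big(Y(x'),t(x'')\big).$$

*Verification.* For $|s|\le4\rho$, we have $G_{K+1}(s)=s$, and therefore
$$H(s,0)=s+g_0(s)-G_0(s).\tag{3.3}$$
The choice of $r_0$ gives $G_1(y_j)=2G_0(y_j)$, that is, $g_0(y_j)=G_0(y_j)$. Hence $h(x^j)=y_j$. All factors in the sum are constant near $x^j$, and so $\partial h(x^j)=\{0\}$.

Each term of $h$ has the form $\alpha(x')\beta(x'')$, and its Steklov average is the product of the Steklov averages of $\alpha$ and $\beta$ in their own blocks. Consider the $k$th term at $x^j$, with width $\nu_j$. Since $\beta$ is even about $(x^j)''$, the gradient of the average with respect to $x''$ vanishes by (2.1). For the gradient with respect to $x'$, there are two cases.

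- If $\nu_j\le r_k$, then $|Y-y_j|\le2r_k$ on the averaging cube. So $\alpha$ is constant on that cube, and its averaged gradient is zero.
- If $\nu_j>r_k$, then the average of $\beta$ is $\mathbb E\,B_k\big(r_k/(\nu_jR)\big)=0$.

This proves (a). Next, $H$ is 2-Lipschitz in $s$, and
$$|\partial_tH|\le16T\sum_{k:\ r_k/t\le2b}(r_k/t)^2\le86\,b^2T.$$
Thus, $h$ is Lipschitz with constant $8+86b^2T/\sqrt d$, which gives (b). Property (c) holds with $u=(v,0)/\sqrt3$. For (d), take $E=\{x:Px''=0\}$. On $E\cap S_\rho(0)$, we have $|Y|\le4\rho$, and (3.3) gives $h\le Y+8Tr_0\le x_1+11\delta$. □

**3.2. Radial mollifiers.** The product structure is no longer available. We replace the functions $G_k$ by trigonometric polynomials and extend these to eigenfunctions of the Laplacian. We use the Bernstein–Szegő inequality [2, Section 5.1]: a real trigonometric polynomial $D$ of degree at most $N$ with $|D|\le1$ satisfies $D'^2+N^2D^2\le N^2$.

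**Lemma 3.3.** *Let $s_1,\dots,s_T\in\mathbb R$, and let $N\ge4T$ be an integer. There is a real trigonometric polynomial $\varphi$ of degree at most $2N$ such that*
$$\varphi(0)=0,\qquad\varphi'(s_j)=1\ \text{ for all }j,\qquad|\varphi'|\le1,\qquad|\varphi|\le8\pi T/N.$$

*Proof.* Let $w(s)=\prod_j\sin^2((s-s_j)/2)$ and $L=N-T$. Among the functions $p(s)=\cos Ls+q(s)$, with $q$ a real trigonometric polynomial of degree less than $L$, choose one minimizing $\|wp\|_\infty$. Put $D=wp/\|wp\|_\infty$.

By Chebyshev's argument, $D$ takes the values $\pm1$ alternately at no fewer than $2L$ points of the circle. Indeed, otherwise some trigonometric polynomial $q_1$ of degree less than $L$ has the sign of $D$ wherever $|D|=1$. Since $w>0$ at these points, subtracting a small positive multiple of $wq_1$ would decrease the norm.

Define $Q=1-D^2-D'^2/N^2$. Then $0\le Q\le1$. Also $Q(s_j)=1$, because $D$ vanishes to at least second order at $s_j$. The function $\theta=\arcsin D$ has variation at least $2L\pi$ over a period. Outside the finite set where $|D|=1$, we have $|\theta'|\le N$ and
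$$Q=(1-D^2)(1-\theta'^2/N^2)\le2(1-|\theta'|/N).$$
Hence $\int_0^{2\pi}Q\le4\pi T/N$, and the mean $\bar Q$ of $Q$ is at most $1/2$. The function $\varphi(s)=\int_0^s(Q-\bar Q)/(1-\bar Q)$ has the required properties. □

Let $m\ge18$, let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, and put $J(s)=\mathbb E\,e^{is\sqrt m\,\theta_1}$. For a real-valued finite sum $g(y)=\sum c_\omega e^{i\omega y}$ with all $|\omega|\le\lambda/2$, define
$$(\mathcal E_\lambda g)(y,t)=\sum c_\omega e^{i\omega y}J\big(t\sqrt{\lambda^2-\omega^2}\big).$$

**Lemma 3.4.** *For $s=\lambda t>0$, and with $C$ independent of $m$,*
$$|\partial_t\mathcal E_\lambda g|\le\frac{C\lambda s}{(1+s)^3}\|g\|_\infty,\qquad|\mathcal E_\lambda g-g|\le Cs^2\|g\|_\infty,\qquad|\mathcal E_\lambda g|\le\frac Cs\|g\|_\infty.$$

*Proof.* The variable $\sqrt m\,\theta_1$ has mean 0, variance 1 and density $c_m(1-a^2/m)_+^{(m-3)/2}$, with $c_m\le1$. For $m\ge18$, this density and its first three derivatives are continuous and bounded by $C(1+|a|)^3e^{-a^2/4}$. Three integrations by parts give $|J'(s)|+|J''(s)|\le Cs^{-3}$. We also have $|J'(s)|\le s$ and $|J''|\le1$.

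Fix a smooth function $\chi$ equal to 1 on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. Let
$$\mu_s(w)=\chi(w)\sqrt{1-w^2}\,J'\big(s\sqrt{1-w^2}\big).$$
Then $|\mu_s|+|\mu_s'|\le Cs(1+s)^{-3}$. By the Plancherel theorem and the Cauchy–Schwarz inequality, $\mu_s(w)=\int k_s(a)e^{iaw}da$ with $\|k_s\|_{L^1}\le Cs(1+s)^{-3}$. Since
$$\partial_t\mathcal E_\lambda g(y,t)=\lambda\int k_s(a)\,g(y+a/\lambda)\,da,$$
the first estimate follows. The other two follow by integrating it over $[0,t]$ and $[t,\infty)$, because $J(0)=1$ and $J(\infty)=0$. □

*Proof of Theorem 3.1 for the radial class.* Let $E=\operatorname{span}\{e_1,x^1,\dots,x^T\}$ and choose a unit vector $v\perp E$. Put
$$u=(e_1+v)/\sqrt2,\qquad w=(e_1-v)/\sqrt2,\qquad y_j=\langle w,x^j\rangle=x^j_1/\sqrt2.$$
Let $P$ be the orthogonal projection onto $(E+\mathbb Rv)^\perp$. Its rank satisfies $m\ge n-T-2\ge\max\{18,n/2\}$.

Let $\mathcal X$ be the real vector space of finite sums of functions $\mathcal E_\lambda g$, where $\lambda$ may vary, $g(0)=0$, and $g'(y_j)=0$ for all $j$. To $H\in\mathcal X$, associate
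$$h(x)=\sqrt2\,H\big(\langle w,x\rangle,\|Px\|/\sqrt m\big).\tag{3.4}$$
A term $\mathcal E_\lambda g$ contributes to $h$ the smooth function
$$\sqrt2\sum c_\omega\,\mathbb E\exp\Big(i\big\langle\omega w+\sqrt{\lambda^2-\omega^2}\,\theta,\ x\big\rangle\Big),$$
where $\theta$ is uniform on the unit sphere of the range of $P$. Its gradient at $x^j$ is $\sqrt2\,g'(y_j)w=0$. All its wave vectors have length $\lambda$, and so convolution with a radial mollifier multiplies it by a constant. Consequently, for every $H\in\mathcal X$, we have $\nabla h(x^j)=0$ and $\nabla h_\psi(x^j)=0$ for all radial $\psi$. Also, $h$ is constant along $u$, which gives (c). It remains to choose $H$.

For $M\ge1$, apply Lemma 3.3 with $s_j=y_j/M$ and $N_k=2^{k+2}T$, $k\ge0$, obtaining $\varphi_k$. Set
$$\Phi_k(y)=M\varphi_k(y/M),\qquad g_k=\Phi_k-\Phi_{k+1},\qquad\lambda_k=8N_k/M.$$
The frequencies of $g_k$ are at most $\lambda_k/2$ in modulus. Moreover, $g_k(0)=g_k'(y_j)=0$, $|g_k'|\le2$ and $|g_k|\le CT/\lambda_k$. Choose $K\ge1$ with $|\Phi_K|\le1/M$, and let
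$$H_M=\sum_{k=0}^{K-1}\mathcal E_{\lambda_k}g_k\in\mathcal X.$$
The numbers $\lambda_kt$ form a geometric progression with ratio 2. Thus, Lemma 3.4 gives
$$|\partial_tH_M|\le CT\sum_k\frac{\lambda_kt}{(1+\lambda_kt)^3}\le CT$$
and
$$|\partial_yH_M|\le\Big|\sum_{\lambda_kt\le1}g_k'\Big|+C\sum_{\lambda_kt\le1}(\lambda_kt)^2+C\sum_{\lambda_kt>1}\frac1{\lambda_kt}\le C.$$
Here, the first sum telescopes and is at most 2 in modulus.

We have $H_M(y,0)=\Phi_0(y)-\Phi_K(y)$. Since $y_1=0$, we have $\Phi_0'(0)=1$, and Bernstein's inequality gives $|\Phi_0''|\le8T/M$. Hence $H_M(y,0)\to y$ locally uniformly as $M\to\infty$.

To make the interpolation exact, consider the linear map $\Gamma:\mathcal X\to\mathbb R^T$ given by $\Gamma H=(H(y_j,0))_j$. Its range is closed, and so it contains $\mathbf y=(y_j)_j=\lim\Gamma H_M$. Fix a linear right inverse $\Gamma^-$ on this range, and put
$$H=H_M+\Gamma^-(\mathbf y-\Gamma H_M).$$
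Then $H(y_j,0)=y_j$. The correction tends to zero in a fixed finite-dimensional space of bounded Lipschitz functions. So, for large $M$, its Lipschitz constant is at most 1 and $|H(y,0)-y|\le\delta$ for $|y|\le\rho$. On $E$, we have $Px=0$ and $\sqrt2\langle w,x\rangle=x_1$. Therefore, the function (3.4) satisfies (a), (b) and (d). □

## 4. The Lower Bound

Now, we use Theorem 3.1 to answer every call in the same way.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c$ and $\delta>0$. Suppose that a deterministic algorithm starts at $x$, makes at most $N$ calls to the oracle of one of the two classes, and returns a point, where*
$$N+2\le c\min\{\sqrt n/\varepsilon,\ n\}.$$
*Then, there is a 1-Lipschitz function $f$ with $f(x)-\inf f\le\delta$ such that*
$$f(y)=f(x)\qquad\text{and}\qquad\operatorname{dist}(0,\partial_\delta f(y))\ge2\varepsilon$$
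*whenever $y$ is the starting point, a queried point or the returned point. In particular, $N$ calls suffice neither for the descent problem nor for the stationarity problem with $\Delta\ge\delta$.*

*Proof.* Take $c=1/(40C_0)$ and assume $x=0$. Run the algorithm, giving the answer
$$(0,\ \{4\varepsilon e_1\},\ 4\varepsilon e_1)\tag{4.1}$$
to every call. List the starting point, the queried points and the returned point as $x^1=0,\dots,x^T$, with $T\le N+2$. Let $\psi_j$ be the mollifier of the corresponding call, and use any member of the class for the starting and returned points. Choose $\rho$ such that the interior of $S_\rho(0)$ contains all the sets $S_{2\delta}(x^j)$ and $x^j-\operatorname{supp}\psi_j$.

Take $h,u,E$ from Theorem 3.1, and put $\Lambda=1+C_0(1+T/\sqrt n)$. Then $\Lambda\ge11$ and $12\varepsilon\Lambda\le12c(2C_0+1)<1$. Define
$$f_0(z)=4\varepsilon\Big[z_1-h(z)+\Lambda\max\{\operatorname{dist}(z,E)-2\delta,\,0\}\Big],\qquad f=\max\{f_0,-\delta\}.$$
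The Lipschitz constant of $f$ is at most $8\varepsilon\Lambda<1$, and $f\ge-\delta$. For $z\in S_\rho(0)$, comparison with the projection of $z$ onto $E$ gives, by (b) and (d),
$$z_1-h(z)\ge-11\delta-\Lambda\operatorname{dist}(z,E).$$
Therefore, $f_0(z)\ge-4\varepsilon(11+2\Lambda)\delta>-\delta$, and so $f=f_0$ on $S_\rho(0)$.

The term containing $\operatorname{dist}(z,E)$ vanishes on each $S_{2\delta}(x^j)$ and is even about each $x^j$. By (2.1) and (a), the true answer at $(x^j,\psi_j)$ is (4.1). Hence, the algorithm applied to $f$ produces exactly these points, and $f(x^j)=0$ for all $j$.

By (c), the derivative of $f$ in the direction $u$ equals $4\varepsilon u_1\ge2\varepsilon$ in the interior of $S_{2\delta}(x^j)$. Thus, $\langle\zeta,u\rangle\ge2\varepsilon$ for every $\zeta\in\partial_\delta f(x^j)$. For the last assertion, we regard a declaration that $x$ is stationary as returning $x$. □

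**Remark 4.2.** Consider DDA [14] with exact gradients from either class, tolerance $\varepsilon\le c$, and parameters chosen independently of $f$. Each iteration takes two calls. Under the answers (4.1), the convex hull of its gradients is $\{4\varepsilon e_1\}$ and the Armijo test fails for every step length. So it needs $\Omega(\min\{\sqrt n/\varepsilon,n\})$ iterations in the worst case. No deterministic rule for updating the widths, perturbations and step lengths avoids this.

## 5. Minimization Algorithm

Here, we show that the order $\sqrt n$ is attained. Since the values of $f_\psi$ are unavailable, we control its decrease by summing its derivatives along a path.

**5.1. Integration along a line.** We first give a Taylor estimate for Steklov functions that does not depend on $n$.

**Lemma 5.1.** *Let $F$ be the Steklov average of width $\nu$ of a 1-Lipschitz function $f$. For $\|g\|=1$ and $0<t\le\nu/8$,*
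$$\big|F(y+tg)-F(y)-t\langle\nabla F(y),g\rangle\big|\le5t\,(t/\nu)^{1/3}.$$

*Proof.* By scaling and translation, let $\nu=1$ and $y=0$. For $0<\kappa\le1/4$, put
$$a=\kappa^{-1}\big(\mathbf 1_{[1/2-\kappa,\,1/2]}-\mathbf 1_{[-1/2,\,-1/2+\kappa]}\big).$$
For $|s|\le\kappa$, compare the density $1+sa$ on $[-1/2,1/2]$ with the uniform density on $[s-1/2,s+1/2]$. They agree on $(-1/2+\kappa,1/2-\kappa)$, and both give the masses $\kappa-s$ and $\kappa+s$ to the two end pieces. Couple them by the identity in the middle and by increasing affine maps on the end pieces. The mean squared displacement is at most $2\kappa s^2$.

Let $\xi$ be uniform on $[-1/2,1/2]^n$, and set $G(t)=\mathbb E\big[f(\xi)\prod_i(1+tg_ia(\xi_i))\big]$. The product of these couplings gives
$$|F(tg)-G(t)|\le\sqrt{2\kappa}\,t\qquad(0\le t\le\kappa),$$
and hence also $|\langle\nabla F(0),g\rangle-G'(0)|\le\sqrt{2\kappa}$.

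Next, $G(t)-G(0)-tG'(0)=\mathbb E[f(\xi)X]$, where
$$X=\prod_i\big(1+tg_ia(\xi_i)\big)-1-t\sum_ig_ia(\xi_i).$$
The variables $a(\xi_i)$ are independent, with mean 0 and variance $2/\kappa$. With $\gamma=2t^2/\kappa\le1$, we get $\mathbb EX=0$ and $\mathbb EX^2\le e^\gamma-1-\gamma\le\gamma^2$. The Poincaré inequality on the unit cube gives $\operatorname{Var}f(\xi)\le\pi^{-2}\,\mathbb E\|\nabla f(\xi)\|^2\le1$. Thus, $|\mathbb E[f(\xi)X]|\le\gamma$.

The total error is at most $2\sqrt{2\kappa}\,t+2t^2/\kappa$. Taking $\kappa=t^{2/3}$ gives the result. □

Let $p=\lceil\ln(32/\varepsilon)\rceil$. For $r>0$, define
$$\eta_*(r)=\Big(\frac\varepsilon{20}\Big)^3\frac r{\sqrt n}\quad\text{(Steklov class)},\qquad\eta_*(r)=\frac r{\sqrt{np}+\sqrt2\,p}\quad\text{(radial class)}.$$

**Proposition 5.2.** *Each class contains a mollifier $\psi$ supported in $S_r(0)$ with the following property. If $f$ is 1-Lipschitz, $F=f_\psi$, $\|g\|=1$, $0<\eta\le\eta_*(r)$ and $k\ge1$ is an integer, then*
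$$F(y+k\eta g)-F(y)\le\eta\sum_{i=0}^{k-1}\langle\nabla F(y+i\eta g),g\rangle+\frac{\varepsilon k\eta}4+2\eta.\tag{5.1}$$

*Proof.* In the Steklov class, take $\nu=r/\sqrt n$ and apply Lemma 5.1 to each step.

In the radial class, let $Z$ be a centered Gaussian vector with covariance $\sigma^2I$, where $\sigma=r/(\sqrt n+\sqrt{2p})$. Put $\tilde F(y)=\mathbb Ef(y+Z)$ and $\phi(s)=\langle\nabla\tilde F(y+s\eta g),g\rangle$. Differentiating the Gaussian density and using $\eta\le\sigma/\sqrt p$, we obtain
$$|\phi^{(l)}|\le(\eta/\sigma)^l\sqrt{l!}\le1\qquad(0\le l\le p).$$
The $l$th Bernoulli polynomial is bounded on $[0,1]$ by $4\,l!\,(2\pi)^{-l}$. So the Euler–Maclaurin formula of order $p$ gives
$$\Big|\int_0^k\phi-\sum_{i=0}^{k-1}\phi(i)\Big|\le8\sum_{l=1}^p(2\pi)^{-l}+4k(2\pi)^{-p}\le2+\frac{\varepsilon k}8.$$
This is (5.1) for $\tilde F$, with $\varepsilon/8$ in place of $\varepsilon/4$.

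By Gaussian concentration, $\mathbb P(\|Z\|>r)\le e^{-p}\le\varepsilon/32$. Let $\psi$ be the density of $Z$ conditioned on $\|Z\|\le r$. Then $\|\nabla F-\nabla\tilde F\|\le\varepsilon/16$ everywhere. Replacing $\tilde F$ by $F$ changes each side of the inequality by at most $\varepsilon k\eta/16$, and (5.1) follows. □

**5.2. Computing a descent direction.** The next algorithm uses the minimum norm direction, as in [14, 16]. It keeps a direction for as long as the averaged gradient permits, so the term $2\eta$ in (5.1) is paid only once for each direction.

**Algorithm 1: Polygonal Descent Algorithm (PDA).**

**Step 0:** (Initialization)
Given $x$, $\delta$, $\varepsilon$ and $r\in(0,\delta/2]$, let $F=f_\psi$ with $\psi$ from Proposition 5.2. Let $N$ be the least positive integer for which $\eta=\delta/(2N)\le\min\{\eta_*(r),\,\varepsilon^3\delta/1024\}$. Set $y=x$, $W=\{\nabla F(x)\}$ and $l=0$.

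**Step 1:** (Compute a direction)
Let $w$ be the element of least norm in $co\,W$. **If** $\|w\|\le\varepsilon$ **then** declare $x$ stationary and **stop, else** set $g=-w/\|w\|$.

**Step 2:** (Move)
Set $y=y+\eta g$ and $l=l+1$. **If** $l=N$ **then** return $x^+=y$ and **stop**.

**Step 3:** (Test the direction)
Compute $v=\nabla F(y)$. **If** $\langle v,g\rangle\le-\|w\|/2$ **then go to Step 2, else** add $v$ to $W$ and **go to Step 1**.

**Proposition 5.3.** *For a 1-Lipschitz function $f$, PDA makes at most $N$ calls. If it stops in Step 1, then $x$ is $(\delta,\varepsilon)$-stationary. Otherwise, $x^+\in S_{\delta/2}(x)$ and $F(x^+)\le F(x)-3\varepsilon\delta/32$.*

*Proof.* The bound on the number of calls is immediate. The path has length at most $\delta/2$ and $r\le\delta/2$. Thus, $co\,W\subseteq\partial_\delta f(x)$, which justifies Step 1.

We count the directions by the standard minimum norm argument (see [5, 17]). When $v$ is added to $W$, we have $\langle v,w\rangle<\|w\|^2/2$ and $\|v\|,\|w\|\le1$. With $s=\|w\|^2/8$, the next minimizer $w^+$ satisfies
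$$\|w^+\|^2\le\|w+s(v-w)\|^2\le\|w\|^2-s\|w\|^2+4s^2=\|w\|^2-\|w\|^4/16.$$
Hence $\|w\|^{-2}$ increases by at least $1/16$ at each update. The path therefore has at most $16/\varepsilon^2$ straight pieces.

Every move starts at a point where $\langle\nabla F(y),g\rangle\le-\|w\|/2<-\varepsilon/2$. This follows from the test in Step 3 or, for a new direction, from $\nabla F(y)\in W$ and the minimality of $w$. Applying (5.1) to each straight piece, we get
$$F(x^+)-F(x)\le-\frac\varepsilon2\cdot\frac\delta2+\frac\varepsilon4\cdot\frac\delta2+\frac{32\eta}{\varepsilon^2}\le-\frac{3\varepsilon\delta}{32}.\qquad\square$$

**5.3. The number of oracle calls.** We now choose the radius $r$ for each problem.

**Theorem 5.4.** *Let $\mathcal N=\sqrt n\,\varepsilon^{-4}$ for the Steklov class, and $\mathcal N=\varepsilon^{-1}\sqrt{n\log(2/\varepsilon)}+\varepsilon^{-4}$ for the radial class. The descent problem can be solved deterministically with $C\mathcal N$ calls, and the stationarity problem with $C(1+\Delta/\delta)\mathcal N$ calls.*

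*Proof.* One run of PDA takes at most $C(\delta/\eta_*(r)+\varepsilon^{-3})$ calls, and $|F-f|\le r$.

For the descent problem, take $r=\varepsilon\delta/64$. The run takes at most $C\mathcal N$ calls, and a returned point satisfies $f(x^+)-f(x)\le-3\varepsilon\delta/32+2r=-\varepsilon\delta/16$.

For the stationarity problem, take $r=\delta/2$, and restart PDA from $x^+$ until it stops in Step 1. Each run takes at most $C\varepsilon\mathcal N$ calls. Since $F(x)-\inf F\le\Delta+\delta/2$, there are at most $C(1+\Delta/\delta)/\varepsilon$ runs. □

**Corollary 5.5.** *Let $0<\varepsilon\le c$, and consider the descent problem or the stationarity problem with $\Delta=\delta$. For fixed $\varepsilon$, the optimal worst-case number of calls of a deterministic algorithm is $\Theta(\sqrt n)$ as $n\to\infty$, in each of the two classes. In the radial class, for all $n\ge\varepsilon^{-6}$, this number lies between $c\sqrt n/(2\varepsilon)$ and $C\sqrt{n\log(1/\varepsilon)}/\varepsilon$.*

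*Proof.* Combine Theorems 4.1 and 5.4. For $n\ge\varepsilon^{-6}$, we have $4/c\le\varepsilon^{-4}\le\sqrt n/\varepsilon\le n$. □

**Remark 5.6.** Some restriction on the shape of the mollifiers is necessary in Theorem 4.1. Let $F$ be the average of $f$ over balls of radius $\varepsilon\delta/64$. If all mollifiers are allowed, then one call returns the mean $v$ of $\nabla F$ over the segment from $x$ to $x+\delta g/2$. Let $w$ and $g$ be as in Step 1. If $\langle v,g\rangle\le-\|w\|/2$, then $x+\delta g/2$ solves the descent problem. Otherwise, $v\in\partial_\delta f(x)$ can be added to $W$. So $O(\varepsilon^{-2})$ calls suffice. This is the method of [17] with its random sample replaced by the expectation.

## 6. Conclusions

We determined how the cost of deterministic descent with exact Steklov or radial mollifier gradients depends on the dimension. At fixed small accuracy, it is of order $\sqrt n$. PDA attains this order without using values or Clarke subgradients of the objective, so this additional information does not improve the order. A smaller order requires a change of model, such as randomization, values of the averaged functions, or mollifiers stretched along the search direction.

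Our constants are not optimized, and the lower bound does not cover randomized methods such as the Monte-Carlo implementation in [14]. The dependence on $\varepsilon$ in the Steklov class, the range $\varepsilon<n^{-1/2}$, and the dependence on large $\Delta/\delta$ remain open.

## References

[1] M. L. Agranovsky and E. T. Quinto, Injectivity sets for the Radon transform over circles and complete systems of radial functions, *J. Funct. Anal.* **139** (1996) 383-414.

[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer-Verlag, New York, 1995.

[3] J. V. Burke, A. S. Lewis and M. L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, *SIAM J. Optim.* **15** (2005) 751-779.

[4] S. Chewi, S. Bubeck and A. Salim, On the complexity of finding stationary points of smooth functions in one dimension, in *Algorithmic Learning Theory*, 2023.

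[5] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, in *Advances in Neural Information Processing Systems*, 2022.

[6] Y. Ding and Y.-X. Yuan, Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082, 2026.

[7] J. C. Duchi, P. L. Bartlett and M. J. Wainwright, Randomized smoothing for stochastic optimization, *SIAM J. Optim.* **22** (2012) 674-701.

[8] Y. M. Ermoliev, V. I. Norkin and R. J.-B. Wets, The minimization of semicontinuous functions: mollifier subgradients, *SIAM J. Control Optim.* **33** (1995) 149-167.

[9] A. A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Programming* **13** (1977) 14-22.

[10] A. M. Gupal, A method for the minimization of almost differentiable functions, *Cybernetics* **13** (1977) 115-117.

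[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer-Verlag, Berlin, 1983.

[12] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization, in *Conference on Learning Theory*, 2023; arXiv:2302.08300.

[13] G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837, 2026.

[14] N. Mahdavi-Amiri and R. Yousefpour, An effective optimization algorithm for locally nonconvex Lipschitz functions based on mollifier subgradients, *Bull. Iranian Math. Soc.* **37** (2011), no. 1, 171-198.

[15] L. Tian and A. M.-C. So, No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians, arXiv:2210.06907, 2022.

[16] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Stud.* **3** (1975) 145-173.

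[17] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, in *International Conference on Machine Learning*, 2020.
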